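# Nearly Sharp Minimax Bounds for Row Ordering in the Cyclic Permutation Test

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cyclic permutation test of Lei and Bickel is valid for any fixed design with exchangeable errors. Its signal strength depends on the order of the rows, which is currently chosen by a search with no guarantee. We study the best ordering for testing one coefficient, with efficiency measured by a variance ratio against least squares. Fix the level $\alpha=1/(m+1)$, and let $n\to\infty$ with $p\le\alpha n$ and $p/n\to\gamma$. The best ordering's worst-case efficiency over full-rank designs is then asymptotically between $(1-\alpha)\theta$ and $\theta$, where $\theta=(1-\gamma/\alpha)/(1-\gamma)$. A randomized algorithm attains the lower bound to any fixed accuracy in polynomial time, with an exponent depending on $m$. In contrast, a search using only objective values can need exponentially many evaluations to find any signal when $p$ is proportional to $n$. For Gaussian designs with $\gamma<\alpha$, the best ordering has efficiency tending to one.

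## 1 Introduction

Consider the problem of testing $H_0:\beta_1=0$ in the linear model
$$y=\beta_0\mathbf 1+X\beta+\xi,$$
where $X\in\mathbb R^{n\times p}$ is fixed and $\xi$ has exchangeable entries. We always assume that $(\mathbf 1,X)$ has full column rank.

The cyclic permutation test (CPT) of Lei and Bickel (2021) ranks one linear statistic among $m+1$ statistics whose null distribution is cyclically invariant. Under the alternative, the first statistic is displaced from the others by $O^*(X)\beta_1$. The number $O^*(X)$ changes when the rows are rearranged, so Lei and Bickel pose the problem
$$\max_\Pi O^*(\Pi X)\tag{1}$$
over permutation matrices $\Pi$. They apply a genetic algorithm, observe that this step matters for power, and ask for a better algorithm. Their theory does not say how large (1) is, or even whether it is positive.

Later work on finite-sample regression tests has mostly changed the test:

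- Wen, Wang and Wang (2025) give a test that is valid for $p<n/2$. Their power analysis models the tested covariate as a linear function of the others plus independent noise.
- Guan (2024) uses permutation-augmented regressions and bounds the Type I error by $2\alpha$.
- Li, Zhou and Zhang (2026) come closest to the question studied here. They adapt the permutation group in Guan's test to the design and compare it with random permutations through a surrogate criterion. The surrogate is linked to power under sub-Gaussian assumptions on the covariates.

None of these results bounds (1). We determine its asymptotic worst-case value, on the efficiency scale, within a factor $m/(m+1)$. At level $0.05$ this factor is $0.95$. The main theorem is that every design has a good ordering, with no condition on leverages, sparsity or tails. A polynomial regression shows that this guarantee is nearly the best possible.

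Two further examples describe the range of behaviour. For a design of dummy variables, the genetic algorithm almost always returns a powerless test, although an excellent ordering exists. For Gaussian designs, the best ordering asymptotically removes the whole efficiency loss.

## 2 Efficiency of an Ordering

### 2.1 Main idea

Write $N=m+1$, $t=\lfloor n/N\rfloor$ and $\zeta=\exp(2\pi\mathrm i/N)$, and let $e$ be the first coordinate vector of $\mathbb R^p$. An ordering amounts to a choice of $t$ disjoint tuples of rows $c=(i_0,\dots,i_m)$, which we call *cycles*. Let $T$ shift the entries within each cycle, so that $(T\eta)_{i_l}=\eta_{i_{l+1}}$ with subscripts modulo $N$, and let it fix the remaining entries. The objective of Lei and Bickel is
$$O^*=\max\{\delta:\ \|\eta\|=1,\ X^T(\eta-T^j\eta)=\delta e\ \ (j=1,\dots,m)\}.\tag{2}$$
Their statistics are $y^TT^j\eta$ for $j=0,\dots,m$.

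Let $r$ be the residual of the first column $X_1$ on $(\mathbf 1,X_{[-1]})$. Define the *efficiency*
$$\mathcal E(X)=\left\{\frac{m\,O^*(X)}{N\|r\|}\right\}^2 .$$
When $O^*>0$, the maximizer found in Proposition 1 makes $Ny^T\eta/(mO^*)$ an unbiased estimator of $\beta_1$. Under i.i.d. errors with finite variance, $\mathcal E$ is the variance of least squares divided by the variance of this estimator. It does not include the additional cost of calibrating by a rank among $N$ statistics.

Let $\mathbf 1_i$ be the indicator vector of row $i$. For each *frequency* $k=1,\dots,m$, put
$$f_{c,k}=N^{-1/2}\sum_{l=0}^m\zeta^{kl}\mathbf 1_{i_l},\qquad E_k=\operatorname{span}_{\mathbb C}\{f_{c,k}: c\text{ a cycle}\},$$
$$v_k=\|r\|^2\min\{\|w\|^2:\ w\in E_k,\ X^Tw=e\},$$
where the minimum over an empty set is infinite.

**Proposition 1.** *For every design and ordering,*
$$\mathcal E=\frac{m^2}{v_1+\dots+v_m}\le\sum_{k=1}^m\frac1{v_k}\le1 .$$

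An ordering must therefore be good for $m$ compressed regressions at once, each with $t$ observations. Failure at one frequency makes $O^*$ zero.

If $p>t$, then $X_{[-1]}^T$ is injective on $E_1$ for almost every design, and $O^*=0$ under all orderings. This can occur under the condition $n\ge mp$ of Lei and Bickel, because a non-zero solution of their linear system may be fixed by $T$. The relevant range is thus $p\le t$.

### 2.2 Construction for an arbitrary design

**Theorem 1.** *For every $m\ge1$ and $\varepsilon>0$ there is $n_0(m,\varepsilon)$ with the following property. If $n\ge n_0$ and $1\le p\le t$, then every design satisfies*
$$\max_\Pi\mathcal E(\Pi X)\ \ge\ \frac{m(t-p+1)}{n-p}-\varepsilon .$$
*For fixed $m$ and $\varepsilon$, a randomized algorithm finds an ordering meeting this bound in an expected $n^{m+O(1)}$ operations of exact real arithmetic.*

One frequency can be handled by drawing an ordering with probability proportional to the determinant of its compressed information matrix. The difficulty is that the $m$ frequencies call for different distributions, and an ordering drawn for one may be singular for another.

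We show that these distributions nearly agree on the means of ridge-regularized quantities. We then remove the ridge by dissolving the cycles responsible for near-singularities. The essential point is that these cycles contribute little to the estimate of $\beta_1$ at *any* frequency.

### 2.3 A design that no ordering can rescue

**Theorem 2.** *For every $m\ge1$, every $n$ and $p$ with $1\le p\le t$, and every $\varepsilon>0$, there is a non-empty open set of designs on which*
$$\max_\Pi\mathcal E(\Pi X)\ \le\ \frac{(m+1)(t-p+1)}{n-p}+\varepsilon .$$

The example adjusts for a polynomial of degree $p-1$ in a geometrically spaced covariate. Least squares effectively spends one observation on each nuisance column. The CPT spends a whole cycle, however the cycles are formed.

Letting $n$ grow in Theorems 1 and 2 gives the minimax bounds.

**Corollary 1.** *Fix $\alpha=1/(m+1)$, and let $n\to\infty$ with $p\le t$ and $p/n\to\gamma$. With $\theta=(1-\gamma/\alpha)/(1-\gamma)$,*
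$$(1-\alpha)\theta-o(1)\ \le\ \inf_X\max_\Pi\mathcal E(\Pi X)\ \le\ \theta+o(1).$$

At $\alpha=0.05$, the limiting bounds are about $0.198$ and $0.208$ for $n/p=25$. For $n/p=40$ they are about $0.487$ and $0.513$.

### 2.4 Implementation of the ordering

The algorithm in Theorem 1 has four steps, specified in Appendix A.2. It never uses $y$, so the validity of the CPT is unaffected.

1. Draw about $(1-\varepsilon)t$ cycles by determinant-weighted sampling at frequency one. Keep the other rows in a *pool*.
2. At each frequency, draw a set of rows that covers the nearly unobserved directions. Return every cycle meeting one of these sets to the pool.
3. Check a bound on the inverse information matrices, and restart if it fails.
4. Convert the pool into cycles, one at a time, without increasing a potential function.

## 3 Two Examples

### 3.1 Searching by objective values

Let $D$ be a set of $p$ rows, each with its own dummy variable, and suppose we test whether their effects sum to zero. This is a test of the cumulative effect over an event window. For a fixed $d\in D$, the design $X_D$ has first column $\mathbf 1_d$ and remaining columns $\mathbf 1_i-\mathbf 1_d$ for $i\in D\setminus\{d\}$.

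**Theorem 3.** *Let $1\le p\le t$.*

*(a) For every $D$, $\max_\Pi\mathcal E(\Pi X_D)=m/\{N(1-p/n)\}$.*

*(b) Consider a possibly randomized algorithm whose only access to the design is through at most $q$ adaptively chosen values $O^*(\Pi X)$. For some $D$, the probability that it returns an ordering with $O^*>0$ is at most*
$$(q+1)\exp\{-mp(p-1)/(2n)\}.$$

Part (b) covers random ordering, stochastic search and genetic algorithms driven by the objective. Take $n=1000$, $p=40$, $m=19$ and $q=10{,}000$, which are sizes used in the experiments of Lei and Bickel. The probability of finding any signal is below $0.004$, while the optimal efficiency exceeds $0.98$.

### 3.2 Gaussian designs

**Theorem 4.** *Let $X$ have i.i.d. standard normal entries. If $m$ is fixed, $n\to\infty$ and $\limsup p/t<1$, then $\max_\Pi\mathcal E(\Pi X)\to1$ in probability.*

The proof extends $r/\|r\|$ to a regular simplex of vectors orthogonal to the nuisance columns. It then orders the rows so that $T$ approximately rotates this simplex. In particular, when $n/p=25$ and $\alpha=0.05$, the limiting optimum is one for Gaussian designs and about one fifth in the worst case.

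## 4 Discussion

### 4.1 Connection to volume sampling

Determinant-weighted sampling of rows gives bounds on inverse information matrices for arbitrary designs (Avron and Boutsidis, 2013; Dereziński and Warmuth, 2018). Lemma 1 below is an analogue for cycles.

Its proof uses irreducibility of exterior powers to average determinants over permutations, an idea found in Hall, Puder and Sawin (2018). Lemma 3 uses the fact that an expected determinant of independent rank-one terms depends only on their means, as in Marcus, Spielman and Srivastava (2015). Step 2 uses the regularized determinantal process of Dereziński, Liang and Mahoney (2020). The additional work here is the simultaneous control of all frequencies, in Lemmas 2 to 6.

### 4.2 Remaining questions

The gap between $m$ and $m+1$ in Theorems 1 and 2 remains open when $0<\gamma<\alpha$. The constant $m$ cannot be raised uniformly in $p$. Indeed, when $p=1$ and $N$ divides $n$, the value in Theorem 3(a) equals the main term of Theorem 1.

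The threshold $n_0$ from our proof is very large, and the algorithm is impractical for $m=19$. Theorem 3 shows that a fast method with the same guarantee must use more of the design than its objective values. We have not treated hypotheses involving several coefficients.

## Appendix A Technical Proofs

### A.1 Proof of Proposition 1

The spaces $E_1,\dots,E_m$ and the fixed space of $T$ form an orthogonal decomposition of $\mathbb C^n$, and $T$ acts on $E_k$ as $\zeta^k$. Let $P_k$ be the projection onto $E_k$. By Fourier inversion in $j$, the linear constraints in (2) are equivalent to $X^TP_k\eta=\delta e/N$ for $k=1,\dots,m$.

If some $v_k$ is infinite, this forces $\delta=0$. Otherwise,
$$1\ge(\delta/N)^2\sum_kv_k/\|r\|^2 .$$
Equality holds when $\eta$ is proportional to $\sum_kw_k$, where $w_k$ is the minimizer defining $v_k$. This sum is real because $w_{N-k}=\bar w_k$. It also satisfies $X^T\sum_kw_k=me$, which gives the unbiasedness stated in Section 2.1. The formula for $\mathcal E$ follows.

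The first inequality is Cauchy–Schwarz. For the second, $r^Tw_k=1$ implies $1/v_k\le\|P_kr\|^2/\|r\|^2$. ∎

### A.2 Proof of Theorem 1

**Notation.** Replace $X_1$ by $r/\|r\|$, and replace $X_{[-1]}$ by an orthonormal basis of its centred column space. This leaves every $v_k$ unchanged. The rows $x_i\in\mathbb R^p$ now satisfy $\sum_ix_i=0$ and $\sum_ix_ix_i^T=I$.

Fix $\varepsilon\in(0,1/10)$. It suffices to prove the bound with error $8\varepsilon$. Since $n-p\ge mt$, it is trivial for large $n$ unless $t-p\ge2\varepsilon t$, which we assume. Put
$$s=\lfloor(1-\varepsilon)t\rfloor,\qquad v=\frac{n-p}{s-p+1}.$$
Then $s-p+1\ge\varepsilon t$ and $1\le v\le2N/\varepsilon$.

A *layout* $\omega$ is a set of disjoint cycles, and its *pool* $R$ is the set of unused rows. A layout with at most $s$ cycles has $|R|\ge\varepsilon n$. For a constant $\lambda\in(0,1/(4N)]$, chosen at the end, define
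$$u_{c,k}=X^Tf_{c,k},\qquad S_R=\sum_{i\in R}(x_i-\bar x_R)(x_i-\bar x_R)^T,$$
$$A_k=\sum_{c\in\omega}u_{c,k}u_{c,k}^*,\qquad M_k=A_k+\lambda S_R,\qquad d_k=\det M_k .$$
For a layout with $t$ cycles and invertible $A_k$, we have $v_k=e^TA_k^{-1}e$. We shall use
$$M_k\preceq I,\qquad S_R\preceq I,\qquad \|\bar x_R\|^2\le1/|R|,\qquad S_{R\cup c}\succeq S_R+u_{c,k}u_{c,k}^*.\tag{3}$$
Each follows from $X^TX=I$ or by comparing orthogonal projections in $\mathbb C^n$.

Suppose a cycle $c$ is formed from the pool $R$ of a layout $\sigma$, and $|R|\ge2N$. Write $z_i=x_i-\bar x_R$, $Z=(z_{i_0},\dots,z_{i_m})$ and $\phi=N^{-1/2}(\zeta^{kl})_{l=0}^m$. Then $u_{c,k}=Z\phi$, and recentring the remaining pool gives
$$M_k(\sigma+c)=M_k(\sigma)+Z\left(\phi\phi^*-\lambda I-\frac{\lambda\mathbf 1\mathbf 1^T}{|R|-N}\right)Z^T.\tag{4}$$

Constants $C$ depend only on $m$, $\varepsilon$, $\lambda$ and any displayed subscripts. All $o(1)$ terms are uniform in $p$ and $X$.

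Let $\mu_k$ be the distribution on layouts with $s$ cycles whose probabilities are proportional to $d_k$. In Lemmas 1 to 4, $\mathbb E$ without a subscript refers to uniform sampling.

**Lemma 1.** *The mean $\bar d=\mathbb E\,d_k(\omega)$ over layouts with $s$ cycles is positive and independent of $k$, and $\mathbb E_{\mu_k}M_k^{-1}\preceq vI$. Over layouts $\sigma$ with $s-1$ cycles, $\mathbb E\,d_k(\sigma)\le C\bar d$.*

*Proof.* Write $M_k=X^TLX$, where $L=\sum_cf_{c,k}f_{c,k}^*+\lambda P_R$ and $P_R$ projects onto the zero-sum vectors supported on $R$. The operator $L$ acts on $\mathbf 1^\perp$. Its non-zero eigenvalues are $1$ and $\lambda$, with multiplicities $s$ and $|R|-1$. Let $\pi_j$ be their $j$th elementary symmetric polynomial.

The law of $L$ is invariant under conjugation by permutations. For $0\le j\le n-1$, the representation $\wedge^j(\mathbf 1^\perp)$ of the symmetric group is irreducible (Fulton and Harris, 1991, Proposition 3.12). Schur's lemma therefore gives
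$$\mathbb E\wedge^jL=\pi_j\binom{n-1}{j}^{-1}I .$$
By Cauchy–Binet,
$$\bar d=\pi_p\binom{n-1}p^{-1},\qquad \mathbb E\operatorname{adj}M_k=\pi_{p-1}\binom{n-1}{p-1}^{-1}I .$$
Any $j-1$ eigenvalues omit at least $s-j+1$ ones, so $j\pi_j\ge(s-j+1)\pi_{j-1}$. The adjugate is positive semidefinite even when $M_k$ is singular. Hence
$$\mathbb E_{\mu_k}M_k^{-1}\preceq\frac{\pi_{p-1}}{\pi_p}\,\frac{n-p}{p}\,I\preceq vI.$$

For $s-1$ cycles, the eigenvalues are dominated by the original list with $N$ extra ones. With $\pi_j=0$ for $j<0$, their $p$th elementary symmetric polynomial is at most $\sum_j\binom Nj\pi_{p-j}\le(1+1/\varepsilon)^N\pi_p$. ∎

**Lemma 2.** *Fix $k$ and a layout $\sigma$ with $s-1$ cycles and pool $R$. There are numbers $h_{ij}=h_{ji}\ge0$, with $\sum_{j\in R}h_{ij}^2\le\lambda^{-2}$ for each $i\in R$, such that the following hold. For every cycle $c$ in $R$, every rearrangement $c'$ of $c$ and every $i\in c$,*
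$$|d_k(\sigma+c)-d_k(\sigma+c')|\le C\,d_k(\sigma)\Big(\frac1n+\sum_{j\ne j'\in c}h_{jj'}\Big),\tag{5}$$
$$\det\{M_k(\sigma+c)+z_iz_i^T\}\le C\,d_k(\sigma).\tag{6}$$

*Proof.* If $M=M_k(\sigma)$ is singular, any null vector is orthogonal to all $z_i$ with $i\in R$. All the determinants then vanish.

Otherwise, $H=(z_i^TM^{-1}z_j)_{i,j\in R}$ has norm at most $1/\lambda$. Put $h_{ij}=|H_{ij}|$. For any $N\times N$ matrix $U$,
$$\det(M+ZUZ^T)=\det M\,\det(I+UH_{cc}).$$
The last factor is bounded and Lipschitz on bounded sets of $(U,H_{cc})$. With (4), this proves (6).

Now discard the $\mathbf 1\mathbf 1^T$ term in (4) and the off-diagonal entries of $H_{cc}$. The error is of the form allowed in (5), and the last factor becomes
$$\prod_{i\in c}(1-\lambda H_{ii})+\frac1N\sum_{i\in c}H_{ii}\prod_{j\in c\setminus\{i\}}(1-\lambda H_{jj}).$$
This does not depend on the order of $c$. ∎

Call a real function $J$ of layouts *$K_0$-stable* if the following holds for each $\sigma$ with $s-1$ cycles. There are weights $g_i\ge0$ on its pool, with $\sum_ig_i\le K_0$, such that
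$$|J(\sigma+c)-J(\sigma)|\le\sum_{i\in c}g_i\quad\text{for all }c .$$

**Lemma 3.** *If $J$ is $K_0$-stable, then $|\mathbb E_{\mu_k}J-\mathbb E_{\mu_1}J|\le CK_0n^{-1/2}$ for every $k$.*

*Proof.* Draw $\omega$ uniformly and number its cycles at random. Independently draw a uniform rearrangement of each cycle. Let $\omega^j$ use the rearranged versions of the first $j$ cycles and the original versions of the rest.

Averaging $u_{c,k}u_{c,k}^*$ over rearrangements of $c$ gives $S_c/m$ for every $k$. The determinant is affine in each of these rank-one terms. Changing the frequency one cycle at a time thus shows that the mean of $d_k(\omega)$, given the cycles as unordered sets, is independent of $k$. Given those sets, $\omega$ and $\omega^s$ are independent. Consequently $\mathbb E\{d_k(\omega)J(\omega^s)\}$ is independent of $k$.

Let $c$ and $c'$ be the two versions of the $j$th cycle, and write $\omega=\sigma+c$. Exchanging $c$ and $c'$ preserves the joint law, so
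$$\mathbb E\big[d_k(\omega)\{J(\omega^j)-J(\omega^{j-1})\}\big]=\tfrac12\mathbb E\big[\{d_k(\sigma+c)-d_k(\sigma+c')\}\{J(\omega^j)-J(\omega^{j-1})\}\big].$$

Condition on both versions of all the other cycles. Then $c$ is uniform in a fixed pool of at least $\varepsilon n$ rows. The difference of the values of $J$ is at most $2\sum_{i\in c}g_i$ in absolute value, with fixed weights $g_i$. For any specified row $i$, the mean of the bracket in (5) given $i\in c$ is at most $Cn^{-1/2}$, because each row sum of $(h_{jj'})$ is at most $n^{1/2}/\lambda$.

By Lemma 1, the last display is therefore at most $CK_0n^{-3/2}\bar d$ in absolute value. Sum over $j\le s$ and divide by $\bar d$. ∎

Put $Q=ee^T+(\varepsilon/n)I$, so that $\operatorname{tr}Q\le1+\varepsilon$. For $a\in(0,1]$ define
$$G_{k,a}=(M_k+aI)^{-1},\qquad F_{k,a}=\operatorname{tr}(QG_{k,a}).$$
Given frequencies $k,k'$ and scales $a,b\in(0,1]$, define the *load* and *defect* of a cycle, and their total overlap, by
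$$\ell_c=\|Q^{1/2}G_{k,a}u_{c,k}\|^2,\qquad \Delta_c=b\sum_{i\in c}x_i^TG_{k',b}x_i,\qquad J_{k,k'}=\sum_{c\in\omega}\ell_c\Delta_c .$$
Note that $0\le\Delta_c\le N$ and $\sum_c\ell_c\le F_{k,a}\le2/a$.

**Lemma 4.** *For fixed $a,b$ and all $k,k'$,*
$$\mathbb E_{\mu_1}F_{k,a}\le(1+\varepsilon)v+o(1),\qquad \mathbb E_{\mu_1}J_{k,k'}\le C_ab+o(1).$$

*Proof.* We first show that both functions are $C_{a,b}$-stable. Fix $\sigma$ with $s-1$ cycles and write $G=G_{k,a}(\sigma)$. A prime on $G$, $\ell$ or $\Delta$ denotes its value after adding a cycle $c$.

For a matrix $Y$ depending only on $\sigma$, put $[Y]=\sum_{i\in c}\|Yz_i\|^2$. The sum of $\|Yz_i\|^2$ over the whole pool is at most $\|Y\|_F^2$. It is therefore enough to bound increments by terms $C_{a,b}[Y]$ with $\|Y\|_F\le C_{a,b}$.

By (4) and the resolvent identity applied twice,
$$G'-G=GZUZ^TG,\qquad\|U\|\le C_a.\tag{7}$$
With $Y_1=Q^{1/2}G$, this and $\|Z\|\le1$ give
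$$|F_{k,a}(\sigma+c)-F_{k,a}(\sigma)|+\|Q^{1/2}(G'-G)\|_F^2+\ell'_c\le C_a[Y_1].\tag{8}$$
This handles $F_{k,a}$ and the contribution of the new cycle to $J_{k,k'}$.

For the old cycles $o\in\sigma$, put $\Omega=\sum_o\Delta_ou_{o,k}u_{o,k}^*\preceq NI$ and $Y_2=Q^{1/2}G\Omega G$. Expanding with (7) gives
$$\Big|\sum_o(\ell'_o-\ell_o)\Delta_o\Big|=\big|\operatorname{tr}\{Q(G'\Omega G'-G\Omega G)\}\big|\le C_a([Y_1]+[Y_2]).$$
Next, $\ell'_o\le2\ell_o+2\|Q^{1/2}(G'-G)u_{o,k}\|^2$. Use (8), and apply (7) at frequency $k'$ and scale $b$, to obtain
$$\sum_o\ell'_o|\Delta'_o-\Delta_o|\le C_{a,b}([Y_1]+[Y_3]),\qquad Y_3=\Big(\sum_o\ell_o\sum_{j\in o}x_jx_j^T\Big)^{1/2}G_{k',b}(\sigma).$$
The Frobenius norms of $Y_1,Y_2,Y_3$ are at most $C_{a,b}$. This proves stability.

By Lemma 3, we may now bound each mean under whichever $\mu_k$ is convenient. Lemma 1 gives $\mathbb E_{\mu_k}F_{k,a}\le(1+\varepsilon)v$. For the overlap, symmetry among the cycles gives
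$$\mathbb E_{\mu_{k'}}J_{k,k'}=\frac s{\bar d}\,\mathbb E\{d_{k'}(\sigma+c)\,\ell'_c\,\Delta'_c\}.$$
For $M\succeq0$, we have $\det(M)\,z^T(M+bI)^{-1}z\le\det(M+zz^T)$. Writing $x_i=z_i+\bar x_R$ and using (3) and (6), we find
$$d_{k'}(\sigma+c)\Delta'_c\le C(b+1/n)\,d_{k'}(\sigma).$$
By (8), $\mathbb E(\ell'_c\mid\sigma)\le C_a/n$. The last assertion of Lemma 1 now bounds the mean by $C_a(b+1/n)$. ∎

**Lemma 5.** *For large $n$, there is a random layout $\omega'$ with at most $s$ cycles such that every $M_k(\omega')$ is invertible and*
$$\mathbb E\sum_k\operatorname{tr}\{QM_k(\omega')^{-1}\}\le(1+4\varepsilon)mv .$$

*Proof.* Take $b\le\min(a/2,\varepsilon^2)$ and $\tau=b^{1/2}$. Draw $\omega\sim\mu_1$, with pool $R$. Define $z_i=x_i-\bar x_R$ for all $n$ rows, so that $\Sigma=\sum_iz_iz_i^T\succeq I$.

For each $k$, draw a set of rows $B_k$ with
$$\mathbb P(B_k=B\mid\omega)\propto\tau^{|B|}(1-\tau)^{n-|B|}\det W_k,\qquad W_k=M_k+\tau\sum_{i\in B}z_iz_i^T .$$
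Both $\det W_k$ and $\operatorname{adj}W_k$ are affine in each membership indicator. The normalizing constant is therefore $\det(M_k+b\Sigma)$, and
$$\mathbb E(W_k^{-1}\mid\omega)\preceq(M_k+b\Sigma)^{-1}\preceq G_{k,b},\tag{9}$$
$$\mathbb P(i\in B_k\mid\omega)=\tau\{1+(\tau-b)z_i^T(M_k+b\Sigma)^{-1}z_i\}\le\tau+2b\,x_i^TG_{k,b}x_i+\frac2{\varepsilon n}.\tag{10}$$
Obtain $\omega'$ by dissolving every cycle that meets $\bigcup_kB_k$. Its pool $R'$ contains $R$ and all the sets $B_k$.

Fix $k$, and abbreviate $M=M_k(\omega)$, $M'=M_k(\omega')$ and $G=G_{k,a}(\omega)$. Write $M=M_{\rm in}+M_{\rm out}$, where $M_{\rm out}$ is the contribution of the dissolved cycles. By (3), $M'\succeq M_{\rm in}+\lambda M_{\rm out}\succeq\lambda M$. Since $\sum_{i\in R}z_i=0$, Cauchy–Schwarz also gives
$$S_{R'}\succeq\frac{|R|}{|R'|}\sum_{i\in R'}z_iz_i^T\succeq\varepsilon\sum_{i\in B_k}z_iz_i^T .$$
Thus $M'\succeq\lambda W_k/2$, which is invertible almost surely.

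For all vectors $w_1,w_2$, another application of Cauchy–Schwarz gives
$$|w_1^*Mw_2|^2\le\{w_1^*(M_{\rm in}+\lambda M_{\rm out})w_1\}\,\{w_2^*(M_{\rm in}+\lambda^{-1}M_{\rm out})w_2\}.$$
Hence $MM'^{-1}M\preceq M+\lambda^{-1}M_{\rm out}$. Insert $I=MG+aG$ into $\|M'^{-1/2}Q^{1/2}\|_F^2$ to get
$$\operatorname{tr}(QM'^{-1})\le(1+\varepsilon)\Big(F_{k,a}+\frac1\lambda\sum_{c\text{ dissolved}}\ell_c\Big)+Ca^2\operatorname{tr}(QGW_k^{-1}G).$$

By (10) and Lemma 4, the dissolved load has mean at most $C_ab^{1/2}+o(1)$. Comparing eigenvalues shows that $a^2GG_{k,b}G\preceq2(G_{k,b}-G)$. With (9), this yields
$$\mathbb E\sum_k\operatorname{tr}\{QM_k(\omega')^{-1}\}\le(1+\varepsilon)^2mv+C_ab^{1/2}+C\,\mathbb E_{\mu_1}\sum_k(F_{k,b}-F_{k,a})+o(1).\tag{11}$$
The last constant $C$ does not depend on $a$ or $b$.

Choose $1=a_0>a_1>\dots>a_{j_0}$ successively, so that each pair $(a,b)=(a_j,a_{j+1})$ satisfies $b\le\min(a/2,\varepsilon^2)$ and $C_ab^{1/2}\le\varepsilon/3$. Use a pair chosen uniformly at random. The third term of (11) telescopes, and by Lemma 4 its average is at most $C\{2mv+o(1)\}/j_0$.

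Since $v\le2N/\varepsilon$, a fixed $j_0$ makes this at most $\varepsilon/3$ for large $n$. The result follows from $mv\ge1$. ∎

For a layout with invertible matrices $M_k$ and pool size $\rho$, put
$$F=\sum_ke^TM_k^{-1}e,\qquad\Psi=\lambda\sum_k\operatorname{tr}(M_k^{-1}S_R),\qquad\psi=\frac{\Psi}{\rho+N}.$$

**Lemma 6.** *For every $V>0$ there is $K=K(m,\varepsilon,V)$, independent of $\lambda$, with the following property. Any such layout with $\Phi=F+K\psi\le V$ extends to a layout with $t$ cycles for which $\sum_kv_k\le\Phi/(1-\varepsilon)$.*

*Proof.* Put $\kappa=1/(32N^3)$ and $K=\max(98N^2V/\kappa,\,3NV/\varepsilon)$. Then $\Phi\le V$ implies $\psi\le\kappa/(98N^2)$. We show that, while $\rho\ge2N$, some new cycle preserves invertibility and does not increase $\Phi$.

In this proof, rescale $z_i=\lambda^{1/2}(x_i-\bar x_R)$, so that $\sum_{i\in R}z_iz_i^T\preceq M_k$. Put $h_i=\sum_kz_i^TM_k^{-1}z_i$; these numbers sum to $\Psi$. Primes denote values after adding a cycle $c$. By (4) and $\lambda\le1/(4N)$,
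$$M_k'\succeq M_k+ZUZ^T,\qquad U=4N\phi\phi^*-2I .\tag{12}$$
Recentring can only reduce the scatter of the remaining pool. Thus
$$\rho\psi'=\Psi'\le\sum_k\sum_{j\in R\setminus c}z_j^TM_k'^{-1}z_j.\tag{13}$$

*Case 1: all $h_i\le\kappa$.* The matrix $H=Z^TM_k^{-1}Z$ has norm at most $N\kappa$, and $\|U\|\le4N$. So the right side of (12) is positive definite, and $\|(I+UH)^{-1}U-U\|\le1$. The Woodbury identity gives
$$M_k'^{-1}\preceq M_k^{-1}-M_k^{-1}Z(4N\phi\phi^*-3I)Z^TM_k^{-1}.$$

Suppose $c$ is uniform in a set of $\rho_0$ rows carrying complex numbers $g_i$ with sum $g_+$. The mean of $|\sum_l\phi_lg_{i_l}|^2$ is $(\sum_i|g_i|^2-|g_+|^2/\rho_0)/(\rho_0-1)$. Therefore
$$\mathbb E\Big(4N\Big|\sum_l\phi_lg_{i_l}\Big|^2-3\sum_l|g_{i_l}|^2\Big)\ge-\frac{4N|g_+|^2}{\rho_0(\rho_0-1)}.\tag{14}$$

Choose $c$ uniformly in $R$. Taking $g_i=e^TM_k^{-1}z_i$, whose sum is zero, shows that $\mathbb EF'\le F$. For the $j$th term of (13), condition on $j\notin c$ and take $g_i=z_j^TM_k^{-1}z_i$ on $R\setminus\{j\}$. Now $g_+=-z_j^TM_k^{-1}z_j$, and the squares of these sums total at most $\kappa\Psi$ over $j$ and $k$. Hence
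$$\mathbb E\Psi'\le\Psi\Big\{1-\frac N\rho+\frac{4N\kappa}{(\rho-1)(\rho-2)}\Big\}\le\frac{\rho\Psi}{\rho+N}.$$
So $\mathbb E\Phi'\le\Phi$, and a suitable cycle exists.

*Case 2: some $h_{i_0}>\kappa$.* Put $g_i=\sum_k|e^TM_k^{-1}z_i|^2$, so that $\sum_ig_i\le F$. At least $\rho/2\ge N$ rows satisfy both $h_i\le4\Psi/\rho\le6\psi$ and $g_i\le4F/\rho$. Complete $i_0$ to a cycle with $m$ such rows.

Apply $|w_0+\sum_{l\ge1}w_l|^2\ge|w_0|^2/2-m\sum_{l\ge1}|w_l|^2$ to (12). This gives $M_k'\succeq M_k-4N\sum_{l\ge1}z_{i_l}z_{i_l}^T$. Since $24N^2\psi\le1/2$, the matrix $M_k'$ is invertible and
$$M_k'^{-1}\preceq M_k^{-1}+8N\sum_{l\ge1}M_k^{-1}z_{i_l}z_{i_l}^TM_k^{-1}.$$
It follows that $F'\le F+32N^2V/\rho$. By (13), $\Psi'\le\Psi-\kappa+48N^2\psi$, and so
$$\psi'\le\psi-\frac{\kappa-49N^2\psi}{\rho}\le\psi-\frac{\kappa}{2\rho}.$$
The choice of $K$ gives $\Phi'\le\Phi$.

Repeat until $\rho<2N$. At that point $\Psi\le3NV/K\le\varepsilon$, so $A_k\succeq(1-\varepsilon)M_k$ for every $k$. If another cycle is needed, add it arbitrarily, which only increases each $A_k$. ∎

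**Completion of the proof.** Take $V=4mN/\varepsilon$, take $K$ from Lemma 6, and set $\lambda=\min\{1/(4N),\varepsilon^2/K\}$. The layout in Lemma 5 has pool size at least $\varepsilon n$, so it satisfies
$$\Phi\le\sum_k\operatorname{tr}(QM_k^{-1}).$$
By Markov's inequality, the right side is at most $(1+5\varepsilon)mv\le V$ with probability at least $\varepsilon/2$. This is the bound checked in Step 3. When it holds, Lemma 6 and Proposition 1 give an ordering with
$$\mathcal E\ge\frac{1-\varepsilon}{1+5\varepsilon}\,\frac{m(s-p+1)}{n-p}\ge\frac{m(t-p+1)}{n-p}-8\varepsilon .$$

It remains to bound the cost. To sample from $\mu_1$, draw cycles successively, enumerating at most $n^N$ candidates each time. The weight of a candidate is the mean of $d_1$ over uniform completions to $s$ cycles.

For a partial layout with matrix $A_1$ and pool $R$, the completed matrix is $A_1+X^TLX$. Here $L$ acts on the zero-sum vectors supported on $R$ and has a known spectrum. The coefficient of $z^j$ in $\det(A_1+zX^TLX)$ is linear in $\wedge^jL$. As in Lemma 1, the required mean is therefore
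$$\sum_{j\le\min(p,|R|-1)}\pi_j(L)\binom{|R|-1}{j}^{-1}[z^j]\det(A_1+zS_R),$$
where $[z^j]$ extracts a coefficient. This is computable in polynomial time.

The sets $B_k$ can be drawn one row at a time, since their conditional probabilities are ratios of determinants. Each step of Lemma 6 can be found by enumeration. The expected number of attempts is at most $2/\varepsilon$. ∎

### A.3 Proof of Theorem 2

Let $X_1=x$ vanish on the last $p-1$ rows. On the other rows, give it entries $\pm1$ summing to zero, with one zero entry if parity requires it. Thus $\|x\|^2\ge n-p$. For a large number $L$, put
$$X_{i,j+1}=L^{ij}\qquad(j=1,\dots,p-1).$$
All limits below are as $L\to\infty$, with $n$ and $p$ fixed.

By the strict rearrangement inequality, the minor of $X_{[-1]}$ on rows $q_1<\dots<q_{p-1}$ is $L^{\sum_jjq_j}\{1+O(1/L)\}$. Replacing a row by an unused row of smaller index strictly lowers the exponent. By Cramer's rule, the span of $X_{[-1]}$ thus converges to the span of the last $p-1$ coordinate vectors. Consequently $r\to x$, and the design has full rank for large $L$.

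Fix an ordering, and number the cycles in decreasing order of their largest row indices $q(c)$. Then
$$f_{c,k}^TX_{j+1}=N^{-1/2}\chi_{c,k}L^{q(c)j}\{1+O(1/L)\},\qquad|\chi_{c,k}|=1 .$$
Suppose $w=\sum_cw_cf_{c,k}$ satisfies $X^Tw=e$. Solve $X_{[-1]}^Tw=0$ for its first $p-1$ coefficients in terms of the others. The same estimate of minors gives $|w_c|=O(\|w\|/L)$ for $c\le p-1$.

Let $x^\circ$ be the restriction of $x$ to the remaining $t-p+1$ cycles. This vector does not depend on $k$, and
$$1=|x^Tw|\le\{\|P_kx^\circ\|+O(1/L)\}\|w\|.$$
Proposition 1 gives
$$\mathcal E\le\sum_k\frac1{v_k}\le\frac{\|x^\circ\|^2+O(1/L)}{\|r\|^2}\le\frac{N(t-p+1)}{n-p}+o(1).$$
There are finitely many orderings, so one large $L$ works for all of them. At this design, $X_1$, $r$ and the finitely many Cramer ratios are continuous functions of $X$. The bound therefore persists in a neighbourhood. ∎

### A.4 Proof of Theorem 3

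The equation $X_D^Tw=e$ says that $w_i=1$ for all $i\in D$. The shortest such vector with zero sum has squared norm $pn/(n-p)$, and this equals $\|r\|^{-2}$.

If the rows of $D$ lie in $p$ distinct cycles, then $v_k=Np\|r\|^2=N(1-p/n)$ for every $k$. Otherwise, either a row of $D$ is unused or two share a cycle. In both cases no vector in $E_1$ equals one on $D$, so $O^*=0$. This proves (a).

For a fixed ordering and a uniformly random $D$, the probability that $O^*>0$ is
$$\prod_{j=0}^{p-1}\frac{N(t-j)}{n-j}\le\prod_{j=0}^{p-1}\Big(1-\frac{mj}{n}\Big)\le\exp\Big\{-\frac{mp(p-1)}{2n}\Big\}.$$
Fix the algorithm's random seed, and list the queries and output it would produce if every answer were zero. These at most $q+1$ orderings do not depend on $D$. The algorithm can succeed only if one of them has $O^*>0$. A union bound, followed by averaging over the seed and $D$, proves (b). ∎

### A.5 Proof of Theorem 4

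Efficiency depends only on $r/\|r\|$ and the centred span of $X_{[-1]}$. This pair has the unique law invariant under orthogonal transformations of $\mathbf 1^\perp$, so we may generate it as follows.

Let $\Gamma$ be an $n\times m$ standard Gaussian matrix. Let $\tilde\Gamma$ be its centred version, multiplied by the inverse square root of that version's Gram matrix. Let the columns of $\Theta\in\mathbb R^{m\times N}$ be unit vectors with pairwise inner products $-1/m$, and write $\tilde\Gamma\Theta=(\theta_0,\dots,\theta_m)$. Let $P$ project onto the orthogonal complement of $\mathbf 1,\theta_0,\dots,\theta_m$. Take $X_1=\theta_0$ and $X_{[-1]}=PG$, where $G$ is an independent $n\times(p-1)$ standard Gaussian matrix.

The vectors
$$w_k=\frac mN\sum_{j=0}^m\zeta^{-jk}\theta_j$$
satisfy $X^Tw_k=e$ and $\|w_k\|^2=m$. We first find an ordering for which they nearly belong to $E_k$.

By the law of large numbers, $\|\tilde\Gamma\Theta-n^{-1/2}\Gamma\Theta\|_F=o_P(1)$. The rows of $\Gamma\Theta$ are i.i.d., and their law is invariant under cyclic shifts. Round all entries by one finite-valued map with mean squared error at most $\varepsilon^2$. The rounded rows take finitely many values and still have a shift-invariant law. Hence all but $o_P(n)$ rows can be grouped into cycles in which rounded row $i_l$ is the $l$th left shift of rounded row $i_0$. Complete the ordering arbitrarily.

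On each matched cycle, the rounded version of $w_k$ is proportional to $(\zeta^{kl})_l$. The rounded entries are bounded, so the unmatched rows are negligible. Thus $\|w_k-P_kw_k\|\le C\varepsilon+o_P(1)$, with $C$ depending only on $m$. Letting $\varepsilon$ decrease slowly gives an ordering, depending only on $\Gamma$, for which $w_k'=P_kw_k$ satisfies
$$\|w_k'\|^2\le m,\qquad\theta_0^Tw_k'=1+o_P(1),\qquad\|Pw_k'\|=o_P(1).$$

If $p=1$, this suffices. Otherwise we restore the nuisance constraints. Condition on $\Gamma$. Consider the subspace of $E_k$ orthogonal to all $\theta_j$ and to the real and imaginary parts of $Pw_k'$. It has dimension $d\ge t-m-2$. Let the columns of $B$ be an orthonormal basis for it, chosen real if $2k=N$. If $2k\ne N$, then $B^TB=0$.

The matrix $G^TB$ is therefore standard real or complex Gaussian, and it is independent of $G^TPw_k'$. The inverse Wishart mean of $(G^TBB^*G)^{-1}$ is $I/(d-p)$ in the real case and $I/(d-p+1)$ in the complex case. So the shortest $z$ in the span of $B$ with $G^Tz=-G^TPw_k'$ satisfies
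$$\mathbb E(\|z\|^2\mid\Gamma)\le\frac{p-1}{d-p}\,\|Pw_k'\|^2=o_P(1).$$
Since $Pz=z$, the vector $w_k'+z\in E_k$ satisfies $X^T(w_k'+z)=\{1+o_P(1)\}e$. Rescaling it gives $v_k\le m+o_P(1)$ for every $k$. Proposition 1 completes the proof. ∎
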